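\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\PC}{\mathcal P}
\newcommand{\QC}{\mathcal Q}
\newcommand{\UC}{\mathcal U}
\newcommand{\VC}{\mathcal V}
\newcommand{\AC}{\mathcal A}
\newcommand{\WC}{\mathcal W}
\newcommand{\XC}{\mathcal X}
\newcommand{\UA}{\mathbb U}
\newcommand{\RA}{\mathbb R}
\newcommand{\VB}{\mathbf V}
\newcommand{\Gc}{\Gamma_{\mathrm c}}
\newcommand{\Gp}{\Gamma_{\mathrm p}}
\newcommand{\Gq}{\Gamma_{\mathrm q}}
\newcommand{\diam}[1]{\mathrm D(#1)}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On non-improvability without full memory in problems of optimization of the guaranteed result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a control system with an unobserved disturbance that is open-loop or confined to an unknown $L_2$-compact set. Serkov proved that full-memory strategies then guarantee, up to any $\varepsilon>0$, the same result as quasi-strategies, which observe the disturbance. We show that a continuous terminal cost requires no memory: for each initial state this result is attained exactly by a feedback depending only on the current position and on the diameter of the time partition. In general the dependence on the diameter cannot be dropped. For an arbitrary continuous cost functional, a fixed finite number of stored states gives $\varepsilon$-optimality, and an arbitrarily slowly growing number gives exact optimality. Compactness can be replaced by the weaker condition that the mean oscillation of the disturbance over one step tends to zero. If the dynamics is Lipschitz and the cost is Lipschitz in the stored and final states, the loss is $O(\eta^a)$ for every $a<1/(q+1)$. Here $q$ is the dimension of the disturbance, and $\eta$ is the diameter plus the oscillation, measured by its effect on the dynamics. For controls that are constant on the steps, no exponent above $1/(q+1)$ is possible in general, even with full memory.
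\end{abstract}

\section{Introduction}

The subject of this paper belongs to the game-theoretical approach to control under disturbances \cite{KraSub,SubChe}. In that approach a strategy is judged by the worst value of a cost functional that it allows. If the saddle point condition in the small game (the Isaacs condition) fails, a controlling side that observes the current disturbance can do strictly better than one that observes only the state. Functional constraints on the disturbance may close this gap. We ask how much the controlling side has to remember for this to happen.

In \cite{Kry} Kryazhimskii assumed that the disturbances belong to an unknown $L_2$-compact set. Under an injectivity condition he proved that full-memory strategies are non-improvable, that is, they give the same optimal guaranteed result as quasi-strategies. In \cite{Ser13} the condition was weakened, and in \cite{Ser14} Serkov removed it for continuous cost functionals. The last result is our starting point. It provides $\varepsilon$-optimal strategies, which apply a series of test controls on every step, reconstruct the disturbance from the response, and feed it into an auxiliary model. Exactly optimal strategies were obtained under structural conditions on the system; see \cite[Theorem~10]{Ser14b}. In \cite{GS17,GS19} Gomoyunov and Serkov developed control with a guide for $L_1$-compact constraints, including a numerical realization in the linear-convex case. In \cite{GS20,GS21} they studied non-anticipative strategies for a prescribed set of disturbances. As far as we know, all the general solutions of the problem with an unknown compact set use the past of the motion to learn the disturbance.

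We show that this use of the past is unnecessary. Under the assumptions of \cite{Ser14}, it is enough to remember the states on which the cost functional itself depends. For a terminal cost we thus obtain an exactly optimal positional feedback $U_h(t,x)$, whose parameter $h$ is the diameter of the partition. It uses no test series, no reconstruction and no simulated model. Its optimality follows from an estimate that holds for every measurable disturbance. The estimate also covers non-compact families, such as all step disturbances with $o(1/h)$ switches, and, on uniform partitions, measurement errors of size $o(h)$. For Lipschitz data it gives every convergence exponent below $1/(q+1)$. This threshold cannot be raised in general for controls that are constant on the steps.

The construction combines known ideas from two areas. From differential games we take the extremal shift \cite{KraSub}, positional strategies with an accuracy parameter \cite{Kra}, and target sets formed by motions under quasi-strategies, as in \cite{Ser14}. From control with an unknown control direction we take the idea of letting the growth of an error sweep through all the candidates. This idea underlies the adaptive controllers of Nussbaum \cite{Nus} and M{\aa}rtensson \cite{Mar}. Its static form closest to ours is Drakunov's periodic switching function \cite{Dra}; see also \cite{SK,BIR}. The main new step is Lemma~\ref{lem_sweep}. It gives one static sweeping rule that works at all levels of accuracy at once, for a continuum of candidates and a time-varying disturbance.

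\section{Definitions}

We study the system
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t),v(t)),\quad t\in T=[0,1],\qquad x(0)=z\in G_0,
\end{equation}
where $u(t)\in\PC$ and $v(t)\in\QC$. Any other time interval reduces to $T$ by rescaling. The sets $G_0\subset\RA^n$, $\PC\subset\RA^p$, $\QC\subset\RA^q$ are nonempty and compact. The function $f$ is continuous and, uniformly in $(t,u,v)$, is locally Lipschitz and of at most linear growth in $x$. The sets of measurable \emph{controls} $T\to\PC$ and \emph{disturbances} $T\to\QC$ are denoted by $\UC$ and $\VC$, and the solution of \eqref{sys} by $x(\cdot,z,u,v)$. The \emph{cost functional} $\gamma:C(T;\RA^n)\to\RA$ is continuous.

The closure $X$ of the set of all solutions is compact in $C(T;\RA^n)$. Take a closed ball that contains their values and compose $f$, in the variable $x$, with the projection onto this ball. This changes no solution. Hence we may assume that $\|f\|\le\varkappa$ and that $f$ is $\lambda$-Lipschitz in $x$ everywhere, with $\varkappa,\lambda>0$. Then $f$ also has a nondecreasing modulus of continuity $\mu_f$ in $t$, uniform in the other variables.

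A \emph{partition} $\Delta$ is a set of instants $0=\tau_0<\dots<\tau_{n_\Delta}=1$. Its \emph{diameter} is $\diam\Delta=\max_i(\tau_{i+1}-\tau_i)$. A \emph{full-memory feedback} for $\Delta$ assigns to every history $x|_{[0,\tau_i]}$ a measurable control on $[\tau_i,\tau_{i+1})$. A \emph{full-memory strategy} $\UA$ consists of one such feedback for each partition \cite{Kry,Ser14}.

For $\VB\subseteq\VC$, let $X(z_0,\UA,\VB)$ be the set of uniform limits of motions generated by $\UA$ from states $z_k\in G_0$, on partitions $\Delta_k$ and under disturbances $v_k\in\VB$, where $z_k\to z_0$ and $\diam{\Delta_k}\to0$. The \emph{guaranteed results} of $\UA$ against $L_2$-\emph{compactly constrained} and against \emph{open-loop} disturbances are
\[
\Gc(z_0,\UA)=\sup_{\VB}\ \sup_{x\in X(z_0,\UA,\VB)}\gamma(x),\qquad
\Gp(z_0,\UA)=\sup_{v\in\VC}\ \sup_{x\in X(z_0,\UA,\{v\})}\gamma(x),
\]
where $\VB$ runs over the $L_2$-compact subsets of $\VC$. Their infima over all full-memory strategies are denoted by $\Gc(z_0)$ and $\Gp(z_0)$.

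A \emph{quasi-strategy} is a map $\alpha:\VC\to\UC$ such that, for every $t$, the equality $v=v'$ on $[0,t]$ implies $\alpha(v)=\alpha(v')$ on $[0,t]$. Put
\begin{gather*}
\XC(z,\alpha)=\{x(\cdot,z,\alpha(v),v):v\in\VC\},\\
\Gq(z,\alpha)=\sup_{x\in\XC(z,\alpha)}\gamma(x),\qquad \Gq(z)=\inf_\alpha\Gq(z,\alpha).
\end{gather*}

\begin{theorem}[{Serkov \cite[Theorems 1 and 2]{Ser14}}]\label{teo_old}
For every $z_0\in G_0$
\begin{equation}\label{chain}
\Gq(z_0)\le\Gp(z_0)\le\Gc(z_0).
\end{equation}
Moreover, both inequalities are equalities.
\end{theorem}

Of this theorem we use only the inequalities \eqref{chain}.

We now restrict the memory. Let $\Theta\subseteq T$. A $\Theta$-\emph{feedback} assigns to each $t\in[0,1)$ and each bounded function $x:T\to\RA^n$ a point $U(t,x)\in\PC$, which depends on $x$ only through $x(t)$ and $x|_{\Theta\cap[0,t)}$. For $\Theta=\varnothing$ this is a function of the position $(t,x(t))$, and we call it a \emph{positional feedback}.

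A solution $x=x(\cdot,z,u,v)$ is a \emph{motion under $U$ on $\Delta$ with measurement error $\xi\ge0$} if there is a function $\tilde x:T\to\RA^n$ such that
\[
\sup_{t\in T}\|\tilde x(t)-x(t)\|\le\xi,\qquad u(t)=U(\tau_i,\tilde x)\quad\text{for }t\in[\tau_i,\tau_{i+1}).
\]
A family of feedbacks $(U_h)_{0<h\le1}$ \emph{generates} the strategy that uses $U_{\diam\Delta}$ on $\Delta$, with $\xi=0$. This is a particular full-memory strategy.

The dependence of the cost on the stored and final states is described by
\begin{gather*}
\|x\|_\Theta=\sup_{t\in\Theta\cup\{1\}}\|x(t)\|,\\
\mu_\Theta(r)=\max\{\gamma(x)-\gamma(y): x,y\in X,\ \|x-y\|_\Theta\le r\}.
\end{gather*}
Since $X$ is compact, $\mu_\Theta(r)\to\mu_\Theta(0)$ as $r\downarrow0$. If $\gamma(x)$ depends only on $x|_{\Theta\cup\{1\}}$, then $\mu_\Theta(0)=0$. This is always so for $\Theta=T$. If it is so for $\Theta=\varnothing$, the cost is called \emph{terminal}.

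Finally, we compare values of the disturbance by their effect on the system. Introduce the continuous pseudometric
\[
\rho(v,v')=\max_{t,x,u}\|f(t,x,u,v)-f(t,x,u,v')\|,\qquad v,v'\in\QC,
\]
and let $\rho_*$ be its maximum. The \emph{mean oscillation} of $v\in\VC$ over a step $h$ is
\[
\omega(v,h)=\sup_{0<s\le h}\int_0^{1-s}\rho\big(v(t+s),v(t)\big)\,dt .
\]
For every $\varepsilon>0$ we have $\rho(v,v')\le\varepsilon+C_\varepsilon\|v-v'\|$ with some $C_\varepsilon$. Translations are continuous in $L_1$ uniformly on compact sets. Therefore
\begin{equation}\label{riesz}
\lim_{h\to0}\ \sup_{v\in\VB}\omega(v,h)=0\qquad\text{for every $L_2$-compact }\VB\subseteq\VC .
\end{equation}

\begin{remark}
A step function with $M$ switches satisfies $\omega(v,h)\le\rho_*Mh$. So the condition $\omega(v_k,h_k)\to0$, with $h_k\to0$, allows $v_k$ to have $o(1/h_k)$ arbitrarily placed switches. Such a sequence need not have an $L_2$-convergent subsequence.
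\end{remark}

\section{Non-improvability of strategies with restricted memory}

Fix $\Theta\subseteq T$ and $h\in(0,1]$. The feedback is built from a potential, which measures the deviation of the motion from a target set. If the disturbance were known, the extremal shift against it would keep the potential from growing. We cut the range of the potential into thin strips and label the strips by points of $\QC$. The feedback acts as if the disturbance were equal to the label of the current strip. A wrong label may let the potential grow, but this growth carries it into the next strips, and a strip with the right label stops it. In this way the value of the potential does the work of memory.

A label can be right only up to some accuracy $\delta$, so the strips have to move upwards at a speed of order $\delta$. The suitable $\delta$ depends on the unknown set of disturbances. For this reason we superpose families of strips with different accuracies. The more accurate families are sparser and have priority.

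\emph{The labels.} For $k\ge1$ put $\delta_k=2^{-k^2}$. Fix points $v_{k1},\dots,v_{kn_k}\in\QC$ such that every point of $\QC$ is within $\rho$-distance $\delta_k$ of one of them. Set
\begin{gather*}
b_{k0}=0,\quad b_{k1}=\rho_*+\delta_k,\quad
b_{kj}=b_{k,j-1}+\rho(v_{k,j-1},v_{kj})+\delta_k\quad(2\le j\le n_k),\\
w_k=b_{kn_k},\qquad \ell_k=8^k\max\{1,w_1,\dots,w_k\},\qquad
S_k(t,\sigma)=\frac{\sigma-2\delta_kt}{h}.
\end{gather*}
Call the level $k$ \emph{active} if $h\ell_k\le\delta_k$. The active levels form a finite, possibly empty, initial segment of the positive integers. The level $k$ \emph{covers} a point $(t,\sigma)\in T\times\RA$ if $S_k(t,\sigma)\bmod\ell_k\in[0,w_k)$. If $k$ is the largest active level that covers $(t,\sigma)$, put
\begin{equation}\label{label}
\psi_h(t,\sigma)=v_{kj},\qquad\text{where}\quad S_k(t,\sigma)\bmod\ell_k\in[b_{k,j-1},b_{kj}).
\end{equation}
If there is no such level, put $\psi_h(t,\sigma)=v_{11}$.

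\emph{The potential.} Let $\AC$ be a nonempty set of triples $(c,z,\alpha)$, where $c$ ranges over a bounded set of reals, $z\in G_0$, and $\alpha$ is a quasi-strategy. The \emph{target set} is the compact set
\[
\WC=\operatorname{cl}\{(c,y): (c,z,\alpha)\in\AC,\ y\in\XC(z,\alpha)\}\subset\RA\times X .
\]
We use two choices, the first for a given $z_0\in G_0$ and the second for a given $L>0$:
\begin{gather}
\AC=\{(0,z_0,\alpha_h)\},\qquad\text{where }\ \Gq(z_0,\alpha_h)\le\Gq(z_0)+h;\label{A1}\\
\AC=\{(\Gq(z,\alpha)/L,z,\alpha): z\in G_0,\ \alpha\text{ is a quasi-strategy}\}.\label{A2}
\end{gather}
Put $\nu=\lambda\varkappa h+\mu_f(h)$ and
\begin{gather*}
R(t,r)=e^{\lambda(1-t)}\Big(\sqrt{r^2+4\varkappa^2h(1-t)}+2\nu(1-t)\Big),\\
\Phi_t(x,y)=\max\Big\{\sup_{s\in\Theta\cap[0,t)}\|x(s)-y(s)\|,\ R\big(t,\|x(t)-y(t)\|\big)\Big\},
\end{gather*}
where an empty supremum is zero. The potential is
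\begin{equation}\label{pot}
\varphi(t,x)=\min_{(c,y)\in\WC}\big(c+\Phi_t(x,y)\big).
\end{equation}

\emph{The feedback.} The problem \eqref{pot} involves only $t$, $x(t)$ and $x|_{\Theta\cap[0,t)}$. As functions of these data, select a minimizer $(c,y)$ in \eqref{pot} and a point
\begin{equation}\label{feedback}
U_h(t,x)\in\argmin_{u\in\PC}\big\langle x(t)-y(t),f(t,x(t),u,\bar v)\big\rangle,\qquad
\bar v=\psi_h\big(t,e^{-\lambda}\varphi(t,x)\big).
\end{equation}
Then $U_h$ is a $\Theta$-feedback.

\begin{theorem}\label{teo_est}
There is a nondecreasing function $\Omega:(0,\infty)\to(0,\infty)$ with $\Omega(0+)=0$, depending only on the system and on the points $v_{kj}$, for which the following holds. Let $\Theta\subseteq T$, $\diam\Delta\le h\le1$, $z\in G_0$ and $v\in\VC$. Let $x$ be a corresponding motion under $U_h$ on $\Delta$ with measurement error $\xi$, and put
\[
\eta=h+\omega(v,h)+\xi n_\Delta .
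\]
\begin{enumerate}
\item[(i)] With the choice \eqref{A1},
\begin{equation}\label{est1}
\gamma(x)\le\Gq(z_0)+h+\mu_\Theta\big(e^\lambda\|z-z_0\|+\Omega(\eta)\big).
\end{equation}
\item[(ii)] If $\gamma$ is $L$-Lipschitz on $X$ with respect to $\|\cdot\|_\Theta$, then with the choice \eqref{A2}
\begin{equation}\label{est2}
\gamma(x)\le\Gq(z)+L\,\Omega(\eta).
\end{equation}
\item[(iii)] If $f$ is also Lipschitz in $t$ and $v$, the points $v_{kj}$ can be chosen so that $\Omega(\eta)=O(\eta^a)$ as $\eta\to0$, for every $a<1/(q+1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{teo_opt}
Let $\gamma$ be a continuous cost functional.
\begin{enumerate}
\item[(a)] Suppose that $\gamma(x)$ depends only on $x|_{\Theta\cup\{1\}}$. Then for every $z_0\in G_0$ there is a strategy $\UA$ generated by $\Theta$-feedbacks such that
\begin{equation}\label{opt}
\Gp(z_0,\UA)=\Gc(z_0,\UA)=\Gq(z_0).
\end{equation}
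In particular, for a terminal cost the feedbacks are positional. If $\gamma$ is Lipschitz on $X$ with respect to $\|\cdot\|_\Theta$, one such strategy serves all $z_0\in G_0$.
\item[(b)] For every $\varepsilon>0$ there are a finite set $\Theta$ and a strategy $\UA$ generated by $\Theta$-feedbacks such that $\Gc(z_0,\UA)\le\Gq(z_0)+\varepsilon$ for all $z_0\in G_0$.
\item[(c)] Let $\Theta_h\ni0$ be finite $\beta_h$-nets in $T$, where $\beta_h\to0$, however slowly, as $h\to0$. Then there is a strategy generated by $\Theta_h$-feedbacks $U_h$ that satisfies \eqref{opt} for all $z_0\in G_0$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec_proof}. The first example shows the mechanism in its simplest form, which is a sampled version of the switching law of \cite{Dra}. The other examples show the limits of the theorems.

\begin{example}\label{ex_basic}
Take $\gamma(x)=x(1)$ and
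\[
\dot x=uv,\qquad G_0=\{0\},\qquad \PC=\{-1,1\},\qquad \QC=[-2,-1]\cup[1,2].
\]
Here $\Gq(0)=-1$. Use the positional feedback $(-1)^{\lfloor(x+t)/(3h)\rfloor}$ on a partition of diameter at most $h$. In one step the quantity $x+t$ grows by at most $3h$, and it does not grow if $uv<0$. While $v$ keeps its sign, $x+t$ therefore cannot pass a strip $[3hj,3h(j+1))$ in which $uv<0$, and so it gains at most $6h$. If $v$ changes its sign $M$ times, then $x(1)\le-1+9h(M+1)$.
\end{example}

\begin{example}[the parameter $h$ is needed]
In Example~\ref{ex_basic}, let a strategy $\UA$ use the same positional feedback $U(t,x)$ on all partitions. We show that $\Gc(0,\UA)=2$, which is the worst possible value.

Fix $c\in(1,2)$. Put $u_0(t)=1$ if $(t,ct)$ lies in the closure of $\{U=1\}$, and $u_0(t)=-1$ otherwise. The function $u_0$ is Borel, and for $0<t<1$ every neighborhood of $(t,ct)$ contains a point where $U=u_0(t)$. Consider the partition whose interior nodes are the points of $\theta+h\mathbb Z$ in $(0,1)$, and let $t^\theta$ be its last node not exceeding $t$. The classical averaging over shifts gives
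\[
\frac1h\int_0^h\!\!\int_h^1|u_0(t^\theta)-u_0(t)|\,dt\,d\theta
=\frac1h\int_0^h\!\!\int_h^1|u_0(t-s)-u_0(t)|\,dt\,ds\to0\quad(h\to0).
\]
So there are partitions $\Delta_k$ with $\diam{\Delta_k}\to0$ for which the step functions with the values $u_0(\tau_i)$ converge to $u_0$ in $L_1$.

Keep the vertices $(0,0)$ and $(1,c)$, and move each interior vertex $(\tau_i,c\tau_i)$ to a nearby point where $U=u_0(\tau_i)$. Let $x_k$ be the polygon through the new vertices. Let $u_k$ be the step function that equals, on each segment, the value of $U$ at its left vertex. If the displacements are small enough, then the diameters still tend to zero, $\dot x_k\in(1,2)$, $\dot x_k\to c$ uniformly, and $u_k\to u_0$ in $L_1$. The polygon $x_k$ is the motion under $U$ for the disturbance $v_k=u_k\dot x_k$. Since $v_k\to cu_0$ in $L_2$, the set $\{cu_0,v_1,v_2,\dots\}$ is compact. Hence $\Gc(0,\UA)\ge c$ for every $c<2$.
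\end{example}

\begin{example}[a non-terminal cost may require memory]
Let $\PC=\QC=[-1,1]$, $G_0=\{0\}$ and
\[
\dot x=\max\{0,1-2t\}\,v+\max\{0,2t-1\}\,u,\qquad \gamma(x)=|x(1)-x(1/4)|.
\]
We have $|x(1/2)-x(1/4)|\le1/16$, and the control can then shift $x$ by up to $1/4$. Thus $\Gq(0)=0$. Let $v=1/3$ on $[0,1/4]$ and $v=-1$ afterwards. The disturbances $\pm v$ give $x(1/4)=\pm1/16$ and $x(1/2)=0$. On a partition containing $1/2$, a positional feedback produces the same $x(1)$ in both cases. So $\Gp(0,\UA)\ge1/16$ for every strategy generated by positional feedbacks.
\end{example}

\begin{example}[the oscillation has to vanish]
In Example~\ref{ex_basic}, fix $M\ge1$. Take a uniform partition with step $h$ whose steps are grouped in blocks of $M$, and any full-memory feedback. On each block let $v$ be the constant $1$ or $-1$, chosen so that $\int uv\,dt\ge0$ over the first step of the block. Then $\omega(v,h)\le2/M$ and $x(1)\ge\Gq(0)+1/M$, however small $h$ is.
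\end{example}

\begin{example}[the exponent cannot exceed $1/(q+1)$]
Put $M_k=2^{k^2}$, $r_k=2^{-k}/M_k$ and
\[
\QC_k=\{2^{1-k}+jr_k: j=1,\dots,M_k\}^q,\qquad \PC=\QC=\{0\}\cup\bigcup_{k\ge1}\QC_k\subset\RA^q .
\]
Let $r(v)$ be the distance from $v$ to $\QC\setminus\{v\}$, so that $r=r_k$ on $\QC_k$. The function $r$ is $1$-Lipschitz, because $0\le r(v),r(v')\le\|v-v'\|$ for $v\ne v'$. Consider
\[
\dot x=\min\{\|u-v\|,r(v)\},\qquad x(0)=0,\qquad\gamma(x)=x(1).
\]
The right-hand side is Lipschitz. It equals $0$ if $u=v$ and $r(v)$ otherwise, so $\Gq(0)=0$.

Take the uniform partition with step $h_k=r_k/(M_k^q-1)$, and group its steps into $1/r_k$ blocks of $M_k^q-1$ steps each. Take any full-memory feedback whose controls are constant on the steps. At the start of a block, extend the history over the block with slope $r_k$. Along this extension the feedback chooses fewer than $M_k^q$ values, so it misses a point of $\QC_k$. Let $v$ equal that point on the block. Then the extension is the actual motion, and in the end $x(1)=r_k$. Since $\rho\le r_k$ on $\QC_k\times\QC_k$, we have $\omega(v,h_k)\le h_k$, and hence $\eta\le2h_k$ for $\xi=0$. As $\log r_k/\log h_k\to1/(q+1)$, no family of such feedbacks guarantees a loss $O(\eta^a)$ with $a>1/(q+1)$.
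\end{example}

\section{Proof of Theorems \ref{teo_est} and \ref{teo_opt}}\label{sec_proof}

Throughout, $\diam\Delta\le h\le1$ and $N=n_\Delta$. The first lemma concerns the labels only.

\begin{lemma}\label{lem_sweep}
Let $\sigma_0,\dots,\sigma_N\in\RA$. For $0\le i<N$ put $\bar v_i=\psi_h(\tau_i,\sigma_i)$, and suppose that $g_i\in\QC$ and $e_i\ge0$ satisfy
\begin{gather}
\sigma_{i+1}-\sigma_i\le(\tau_{i+1}-\tau_i)\rho(\bar v_i,g_i)+e_i,\label{inc1}\\
\sigma_{i+1}-\sigma_i\le(\rho_*+1)h.\label{inc2}
\end{gather}
Put $g_N=g_{N-1}$ and $E=\sum_{i<N}\big(e_i+h\rho(g_i,g_{i+1})\big)$. Then for every $k\ge1$
\[
\sigma_N-\sigma_0\le10\delta_k+\frac{\ell_k}{\delta_k}(2E+\rho_*h).
\]
\end{lemma}

\begin{proof}
By \eqref{inc1}, $\sigma_N-\sigma_0\le\rho_*+E$. This proves the claim if $k$ is not active, since then $h\ell_k/\delta_k>1$. So let $k$ be active, and let $K$ be the largest active level. We omit the index $k$ in $\delta_k,w_k,\ell_k,b_{kj},v_{kj}$. Put
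\[
H=\frac{\sigma_N-\sigma_0}h,\qquad s_i=S_k(\tau_i,\sigma_i),\qquad \varepsilon_i=\frac{e_i}h+\rho(g_i,g_{i+1}).
\]
Then $s_N-s_0=H-2\delta/h$ and $\sum_i\varepsilon_i=E/h$. We may assume that $H>0$.

1. Let $Z$ be the set of integers $a$ such that $s_0<a\ell$ and $a\ell+w\le s_N$. Then
\begin{equation}\label{count}
|Z|\ge\frac{H-2\delta/h}{\ell}-2 .
\end{equation}
For $a\in Z$ let $i''=i''(a)$ be the first index with $s_i\ge a\ell+w$. Let $i'=i'(a)$ be the last index before $i''$ with $s_i<a\ell$. Thus
\begin{equation}\label{inside}
a\ell\le s_i<a\ell+w\qquad\text{for }i'<i<i''.
\end{equation}
By \eqref{inc2}, $s_{i+1}-s_i\le\rho_*+1\le\ell-w$, so $s_{i''(a)}<(a+1)\ell$. It follows that $i'(a_1)\ge i''(a)$ whenever $a_1>a$. Hence the sets $J(a)=\{i',\dots,i''-1\}$ are disjoint and follow each other in the order of $a$.

2. We claim that every $a\in Z$ has at least one of the following properties:
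\begin{enumerate}
\item[(A)] $\sum_{i\in J(a)}\varepsilon_i\ge\delta$;
\item[(B)] for some $i$ with $i'<i<i''$, the point $(\tau_i,\sigma_i)$ is covered by a level $m$ with $k<m\le K$.
\end{enumerate}
Suppose that both fail. Choose $j$ with $\rho(g_{i'},v_j)\le\delta$. As (A) fails, $\rho(g_i,v_j)\le2\delta$ for all $i\in J(a)$. Put $r_i=s_i-a\ell$. The term $-2\delta t$ in $S_k$ absorbs this $2\delta$, so \eqref{inc1} and $\tau_{i+1}-\tau_i\le h$ give
\begin{equation}\label{rec}
r_{i+1}\le r_i+\rho(\bar v_i,v_j)+\varepsilon_i,\qquad i\in J(a).
\end{equation}
We prove by induction that
\begin{equation}\label{barrier}
r_i\le b_j-\delta+\varepsilon_{i'}+\dots+\varepsilon_{i-1},\qquad i'<i\le i''.
\end{equation}
Note that the right-hand side is less than $b_j$. For $i=i'+1$ the inequality follows from \eqref{rec}, since $r_{i'}<0$ and $\rho_*\le b_j-\delta$.

Let \eqref{barrier} hold for some $i<i''$. Then $0\le r_i<b_j$. As (B) fails, the label \eqref{label} at $(\tau_i,\sigma_i)$ comes from the level $k$. So $\bar v_i=v_{j'}$ for some $j'\le j$ with $r_i<b_{j'}$. If $j'=j$, then \eqref{rec} gives $r_{i+1}\le r_i+\varepsilon_i$. If $j'<j$, the triangle inequality gives $\rho(v_{j'},v_j)\le b_j-b_{j'}-\delta$, and hence $r_{i+1}\le b_j-\delta+\varepsilon_i$. In both cases \eqref{barrier} holds for $i+1$.

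For $i=i''$ we obtain $r_{i''}<b_j\le w$, which contradicts the choice of $i''$. The claim is proved.

3. At most $E/(h\delta)$ elements of $Z$ have property (A). Fix $m$ with $k<m\le K$. For every $a$ that has property (B) with this $m$, choose a corresponding index $i=i(a)$ and consider the number
\[
S_m(\tau_i,\sigma_i)=s_i+2(\delta-\delta_m)\tau_i/h .
\]
By \eqref{inside} these numbers lie in $[s_0,s_N+2\delta/h]=[s_0,s_0+H]$. Since $\delta>\delta_m$ and $i(a)$ increases with $a$, any two of them differ by at least $\ell-w\ge\ell/2$. Each of them lies in a translate of $[0,w_m)$ by a multiple of $\ell_m$. At most $H/\ell_m+2$ such translates meet $[s_0,s_0+H]$, and each translate contains at most $2w_m/\ell+1$ of the numbers.

Combining these bounds with \eqref{count} and multiplying by $\ell$, we get
\[
H-\frac{2\delta}h-2\ell\le\frac{\ell E}{h\delta}+\sum_{m=k+1}^K(H+2\ell_m)\frac{2w_m+\ell}{\ell_m}.
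\]
Here $(2w_m+\ell)/\ell_m\le3\cdot8^{k-m}$, so the sum is at most $\frac37(H+2\ell_K)\le H/2+\ell_K$. Therefore
\[
\sigma_N-\sigma_0=hH\le4\delta+6h\ell_K+2\ell E/\delta .
\]
It remains to use $h\ell_K\le\delta_K\le\delta$.
\end{proof}

The next lemma is a standard approximation by step functions.

\begin{lemma}\label{lem_step}
For every $v\in\VC$ there is a step function $g:T\to\QC$, with successive values $g^1,\dots,g^M$, such that
\[
\int_0^1\rho(v(t),g(t))\,dt\le2\omega(v,h),\qquad h\sum_{j<M}\rho(g^j,g^{j+1})\le10\,\omega(v,h).
\]
\end{lemma}

\begin{proof}
Divide $T$ into $M=\lceil1/h\rceil$ intervals $I_j$ of length $d=1/M\in[h/2,h]$. On $I_j$ let $g$ equal a value $g^j\in v(I_j)$ for which
\[
\int_{I_j}\rho(v(t),g^j)\,dt\le\frac1d\int_{I_j}\int_{I_j}\rho(v(t),v(s))\,dt\,ds .
\]
The sum of the right-hand sides is at most
\[
\frac2d\int_0^d\int_0^{1-s}\rho(v(t+s),v(t))\,dt\,ds\le2\omega(v,h).
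\]
Next, integrate the inequality
\[
\rho(g^j,g^{j+1})\le\rho(g^j,v(t))+\rho(v(t),v(t+d))+\rho(v(t+d),g^{j+1})
\]
over $I_j$ and sum over $j<M$. This gives $d\sum_{j<M}\rho(g^j,g^{j+1})\le5\omega(v,h)$.
\end{proof}

In the next two lemmas the set $\AC$ is arbitrary, $x$ is a motion as in Theorem~\ref{teo_est}, and $\tilde x$ is its measurement. Put
\[
\sigma_i=e^{-\lambda}\varphi(\tau_i,\tilde x),\qquad \bar v_i=\psi_h(\tau_i,\sigma_i).
\]

\begin{lemma}\label{lem_shift}
For $0\le i<N$
\begin{equation}\label{onestep}
\sigma_{i+1}-\sigma_i\le\zeta_i,\qquad\text{where}\quad\zeta_i=\int_{\tau_i}^{\tau_{i+1}}\rho(\bar v_i,v(t))\,dt+(2+\lambda)\xi .
\end{equation}
\end{lemma}

\begin{proof}
Write $t=\tau_i$ and $x_*=\tilde x(t)$. Let $(c,y)\in\WC$ and $u^*=U_h(t,\tilde x)$ be the elements selected in \eqref{feedback}. Put $r=\|x_*-y(t)\|$ and $F(u)=f(t,x_*,u,\bar v_i)$.

1. We first continue $y$ against the constant disturbance $\bar v_i$. There are $(c_j,z_j,\alpha_j)\in\AC$ and $v_j\in\VC$ such that $c_j\to c$ and $y_j=x(\cdot,z_j,\alpha_j(v_j),v_j)\to y$. Let $v_j'$ equal $v_j$ on $[0,t]$ and $\bar v_i$ on $(t,1]$. Put $u_j=\alpha_j(v_j')$ and $\hat y_j=x(\cdot,z_j,u_j,v'_j)$. Since $\alpha_j$ is a quasi-strategy, $\hat y_j=y_j$ on $[0,t]$. Along a subsequence, $\hat y_j$ converges uniformly to some $\hat y$. Then $(c,\hat y)\in\WC$, and $\hat y=y$ on $[0,t]$.

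2. Let $s\in[t,\tau_{i+1}]$ and $d=s-t\le h$. By \eqref{feedback}, $\langle x_*-y(t),F(u^*)-F(u)\rangle\le0$ for all $u\in\PC$. Hence
\[
\Big\|x_*-y(t)+\int_t^s\big(F(u^*)-F(u_j(\tau))\big)\,d\tau\Big\|^2\le r^2+4\varkappa^2hd .
\]
The bounds on $f$ give
\begin{gather*}
\Big\|\hat y_j(s)-y_j(t)-\int_t^sF(u_j(\tau))\,d\tau\Big\|\le d\big(\lambda\|x_*-y_j(t)\|+\nu\big),\\
\|\tilde x(s)-x_*-dF(u^*)\|\le2\xi+d(\lambda\xi+\nu)+\int_t^s\rho(\bar v_i,v(\tau))\,d\tau\le d\nu+\zeta_i .
\end{gather*}
Combine these three inequalities, let $j\to\infty$, and use $1+\lambda d\le e^{\lambda d}$. We obtain
\begin{equation}\label{dev}
\|\tilde x(s)-\hat y(s)\|\le e^{\lambda d}\sqrt{r^2+4\varkappa^2hd}+2\nu d+\zeta_i .
\end{equation}

3. The function $R(s,\cdot)$ is nondecreasing and $e^{\lambda(1-s)}$-Lipschitz on $[0,\infty)$. So \eqref{dev} implies
\begin{align*}
R\big(s,\|\tilde x(s)-\hat y(s)\|\big)
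&\le e^{\lambda(1-s)}\Big(e^{\lambda d}\sqrt{r^2+4\varkappa^2h(1-t)}+2\nu(1-t)+\zeta_i\Big)\\
&\le R(t,r)+e^\lambda\zeta_i .
\end{align*}
Since $R(s,r')\ge r'$ for all $r'\ge0$, the same bound holds for $\|\tilde x(s)-\hat y(s)\|$. Together with $\hat y=y$ on $[0,t]$, this gives
\[
\Phi_{\tau_{i+1}}(\tilde x,\hat y)\le\Phi_t(\tilde x,y)+e^\lambda\zeta_i .
\]
As $(c,\hat y)\in\WC$, we conclude that $\varphi(\tau_{i+1},\tilde x)\le\varphi(t,\tilde x)+e^\lambda\zeta_i$.
\end{proof}

Define
\[
\chi(\eta)=\inf_{k\ge1}\Big(\delta_k+\frac{\ell_k}{\delta_k}\,\eta\Big).
\]
This function is nondecreasing and independent of $h$. It satisfies $\chi(0+)=0$ and $\chi(\eta)\ge\eta$. Below, $C$ denotes constants that depend only on the system.

\begin{lemma}\label{lem_track}
There is a constant $C$ such that, with $\Omega(\eta)=C\big(\chi(\eta)+\sqrt\eta+\mu_f(\eta)\big)$, every $(c_0,z_0,\alpha)\in\AC$ satisfies
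\begin{equation}\label{track}
\min_{(c,y)\in\WC}\big(c+\|x-y\|_\Theta\big)\le c_0+e^\lambda\|z-z_0\|+\Omega(\eta).
\end{equation}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{total}
\sigma_N-\sigma_0\le C\chi(\eta).
\end{equation}
If $(2+\lambda)\xi>h$, then $(2+\lambda)\eta>hN\ge1$. Summing \eqref{onestep} gives
\[
\sigma_N-\sigma_0\le\rho_*+(2+\lambda)\xi N\le(\rho_*+1)(2+\lambda)\eta,
\]
which implies \eqref{total}.

Now let $(2+\lambda)\xi\le h$. Then \eqref{onestep} implies \eqref{inc2}. Take $g$ from Lemma~\ref{lem_step}. Among its values on $[\tau_i,\tau_{i+1})$, let $g_i$ be one that is $\rho$-farthest from $\bar v_i$. By \eqref{onestep}, the inequality \eqref{inc1} holds with
\[
e_i=\int_{\tau_i}^{\tau_{i+1}}\rho(v(t),g(t))\,dt+(2+\lambda)\xi .
\]
The points $g_i$ are values of $g$ at increasing instants, so Lemma~\ref{lem_step} gives $E\le12\,\omega(v,h)+(2+\lambda)\xi N$. Now \eqref{total} follows from Lemma~\ref{lem_sweep}.

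At the initial instant, any $y\in\XC(z_0,\alpha)$ in \eqref{pot} yields
\[
\varphi(0,\tilde x)\le c_0+e^\lambda\big(\|z-z_0\|+\xi+2\varkappa\sqrt h+2\nu\big).
\]
At the final instant $\Phi_1(\tilde x,y)=\|\tilde x-y\|_\Theta$. So the left-hand side of \eqref{track} is at most
\[
\varphi(1,\tilde x)+\xi=\varphi(0,\tilde x)+e^\lambda(\sigma_N-\sigma_0)+\xi .
\]
Since $h,\xi\le\eta\le\chi(\eta)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem_rate}
If $f$ is Lipschitz in $v$, the points $v_{kj}$ can be chosen so that
\[
\chi(\eta)\le C\,\eta^{1/(q+1)}\,8^{\sqrt{\log_2(1/\eta)}},\qquad0<\eta\le2^{-(q+1)} .
\]
\end{lemma}

\begin{proof}
Let $\rho(v,v')\le L_v\|v-v'\|$ with $L_v>0$. Divide a cube containing $\QC$ into $M^q$ equal cells of diameter at most $\delta_k/L_v$, where $M\le C/\delta_k$. Number the cells so that consecutive ones share a face. In this order, pick one point of $\QC$ from every cell that meets $\QC$. These are the points $v_{kj}$.

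Points from the cells with numbers $i_1<i_2$ are at $\rho$-distance at most $(i_2-i_1+1)\delta_k\le2(i_2-i_1)\delta_k$. Hence
\[
w_k\le\rho_*+3\delta_kM^q\le C\delta_k^{1-q},\qquad \ell_k\le C\,8^k\delta_k^{1-q}.
\]
Let $k$ be the largest index with $\delta_k\ge\eta^{1/(q+1)}$. Then $k^2\le\log_2(1/\eta)$, and
\[
\delta_k=2^{2k+1}\delta_{k+1}\le8^k\eta^{1/(q+1)},\qquad
\frac{\ell_k}{\delta_k}\eta\le C\,8^k\delta_k^{-q}\eta\le C\,8^k\eta^{1/(q+1)} .\qedhere
\]
\end{proof}

\subsection{The proof of Theorem \ref{teo_est}}

Take $\Omega$ from Lemma~\ref{lem_track}.

With the choice \eqref{A1}, every $(c,y)\in\WC$ has $c=0$ and, by continuity of $\gamma$, satisfies $\gamma(y)\le\Gq(z_0)+h$. By \eqref{track}, one of these $y$ satisfies $\|x-y\|_\Theta\le e^\lambda\|z-z_0\|+\Omega(\eta)$. This gives \eqref{est1}.

With the choice \eqref{A2}, every $(c,y)\in\WC$ satisfies $\gamma(y)\le Lc$, and hence $\gamma(x)\le L(c+\|x-y\|_\Theta)$. Applying \eqref{track} to the triple $(\Gq(z,\alpha)/L,z,\alpha)$, we get $\gamma(x)\le\Gq(z,\alpha)+L\Omega(\eta)$. The infimum over $\alpha$ gives \eqref{est2}.

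Under the assumptions of (iii) we have $\sqrt\eta+\mu_f(\eta)\le C\eta^{1/(q+1)}$ for $\eta\le1$. So (iii) follows from Lemma~\ref{lem_rate}. \qed

\subsection{The proof of Theorem \ref{teo_opt}}

By \eqref{chain}, every strategy satisfies $\Gq(z_0)\le\Gp(z_0,\UA)\le\Gc(z_0,\UA)$. So only upper bounds for $\Gc(z_0,\UA)$ are needed. For the strategy under consideration, let $\VB$ be $L_2$-compact and let $x\in X(z_0,\UA,\VB)$ be the limit of motions $x_k$ corresponding to $z_k$, $\Delta_k$ and $v_k\in\VB$. Put $h_k=\diam{\Delta_k}$. By \eqref{riesz}, $\eta_k=h_k+\omega(v_k,h_k)\to0$.

(a) Use the feedbacks \eqref{feedback} with the choice \eqref{A1}. Since $\mu_\Theta(0+)=0$, passing to the limit in \eqref{est1} gives $\gamma(x)\le\Gq(z_0)$.

Two solutions with the same control and disturbance and with initial states $z,z'$ differ by at most $e^\lambda\|z-z'\|$. Hence $|\Gq(z)-\Gq(z')|\le\mu_T(e^\lambda\|z-z'\|)$, and $\Gq$ is continuous on $G_0$. In the Lipschitz case, \eqref{est2} therefore gives $\gamma(x)\le\Gq(z_0)$ for the choice \eqref{A2}, which does not involve $z_0$.

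(b), (c) Let $\Theta\ni0$ be a $\beta$-net in $T$. The elements of $X$ are $\varkappa$-Lipschitz, so $\mu_\Theta(r)\le\mu_T(r+2\varkappa\beta)$. A $\Theta$-feedback can read $x(0)$. Let it act as the feedback \eqref{feedback} built from \eqref{A1} for the initial state $x(0)$, and let it take a fixed value if $x(0)\notin G_0$. Then \eqref{est1} gives
\[
\gamma(x_k)\le\Gq(z_k)+h_k+\mu_T\big(\Omega(\eta_k)+2\varkappa\beta\big).
\]
For (b), fix $\beta>0$ with $\mu_T(3\varkappa\beta)\le\varepsilon$ and a finite $\beta$-net $\Theta\ni0$. In the limit we get $\gamma(x)\le\Gq(z_0)+\varepsilon$. For (c), use $\Theta=\Theta_{h_k}$ and $\beta=\beta_{h_k}$. Since $\mu_T(0+)=0$, we get $\gamma(x)\le\Gq(z_0)$. \qed

\end{document}
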